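\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,parskip}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\fs}{f^{\star}}
\newcommand{\ms}{m^{\star}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\ds}{d_{\star}}
\newcommand{\Ds}{D_{\star}}
\newcommand{\modcb}{\textsf{ModCB}}

\title{A short proof of model selection for linear contextual bandits}
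\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foster, Krishnamurthy and Luo (2019) proved that a contextual bandit learner
with nested linear classes can achieve regret $\Ot(T^{2/3}\ds^{1/3})$, or
$\Ot(T^{3/4}+\sqrt{T\ds})$, without knowing the dimension $\ds$ of the smallest
realizable class. We give a short, elementary proof of these guarantees by means
of a different algorithm. The proof yields the stronger bound
$\Ot(\sqrt{KT\ds})$ for $K$ actions, and it uses neither nestedness nor the
eigenvalue condition of the original theorem. Its main step is a variance
calculation for one quadratic form, which lets the learner monitor its own
prediction error to within $O(\sqrt{\ds})$.
\end{abstract}

\section{Introduction}

A learner who is offered several models would like to pay only for the smallest
one that is correct. In supervised learning, a penalty or a prior achieves this.
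In contextual bandits the size of the model also determines how much to explore,
and a wrong choice in either direction costs regret.

\citet{FKL19} showed that for linear models this obstacle can be overcome. Their
algorithm, \modcb, runs an agnostic bandit algorithm on a candidate class and
uses uniform exploration to test whether a larger class predicts better. The
analysis needs concentration and perturbation bounds for inverse covariance
matrices, a decoupling inequality for U-statistics, a maximal inequality for
random vectors, a version of \textsf{Exp4-IX} for Natarajan classes, and an
argument that the candidate class does not overshoot. We ask: \emph{How much of
this is needed to prove that model selection is possible?}

We give a proof that uses none of these components. Apart from linear algebra
and convexity, it relies only on the inequalities of Markov and
Azuma--Hoeffding. It shows that one algorithm has regret $\Ot(\sqrt{KT\ds})$
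with high probability (Theorem~\ref{thm:main}). Both bounds in the main theorem
of \citet{FKL19} follow, with their dependence on every parameter
(Corollary~\ref{cor:fkl}). The algorithm that attains them here is new and takes
a subset of the inputs of \modcb; we do not reanalyze \modcb{} itself.

The proof is short because the algorithm never chooses a class. Exponential
weights over all the classes already predicts with cumulative squared error
$\Ot(\ds)$, so only the exploration rate has to be tuned. We tune it by doubling
a guess for this error, and we check the guess on held-out rounds of ordinary
play. The check uses an exact orthogonal projection built from the observed
contexts, so there is no covariance matrix to estimate.

\section{Preliminaries}
\label{sec:prelim}

There are $K$ actions and $T$ rounds. In round $r$ a context and a loss vector
$(x_r,\ell_r)$ are drawn independently from an unknown distribution $\cD$. The
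learner sees $x_r$, picks $a_r\in[K]$, and then sees only $\ell_r(a_r)$. Let
$\fs(x,a)=\E[\ell(a)\mid x]$ and $\pi^\star(x)\in\arg\min_a\fs(x,a)$. The regret
is
\[
\Reg=\sum_{r=1}^T\bigl(\ell_r(a_r)-\ell_r(\pi^\star(x_r))\bigr).
\]

\paragraph{The model selection problem.}
The learner is given feature maps $\phi^m(x,a)\in\R^{d_m}$ for $m\in[M]$, with
$1\le d_1\le\dots\le d_M$. For some unknown index $\ms$ and unknown vector $\bs$
with $\|\bs\|_2\le1$,
\[
\fs(x,a)=\langle\bs,\phi^{\ms}(x,a)\rangle .
\]
The goal is regret that scales with $\ds:=d_{\ms}$ in place of $d_M$.

\paragraph{Related work.}
The closest work is \citet{FKL19}. We take from it the central idea that a
squared error can be tested to accuracy $\sqrt d$ although learning incurs error
$d$, and that this makes model selection possible. Their estimator builds on
\citet{Dicker14} and \citet{KV18}. The later proofs of such guarantees that we
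know of also test for a gap between classes. \citet{MK22} remove the eigenvalue
condition, at a slower rate, when the smaller class is a multi-armed bandit.
\citet{Lee23} improve the dependence on $K$ under further distributional
assumptions.

Regret of order $\sqrt{T\ds}$ was known under additional conditions, such as
diverse features for every action \citep{CMB20}, a lower bound on the nonzero
coefficients \citep{GSR21}, or slowly growing classes with diminishing returns
\citep{KPA24}. The last of these is the nearest to our algorithm in design: it
combines inverse gap weighting, a regression method that adapts to the class,
and a holdout test for the exploration rate. Its test compares policy values.
Methods that aggregate base algorithms need no such conditions but give
$\Ot(\ds\sqrt T)$ or $\Ot(\ds^{1/2}T^{2/3})$ \citep{Pac20,CDP20}, which do not
imply the theorem of \citet{FKL19}.

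The known lower bounds are consistent with our result. That of \citet{MZ21}
concerns general policy classes, measured by their log-cardinality.
\citet{ZN22} rule out $\Ot(\sqrt{T\ds})$ regret using large fixed action sets,
on which regret $O(\sqrt{KT})$ is always attainable.

Several of our tools are borrowed, though we prove what we use. Inverse gap
weighting is due to \citet{AL99}, and its combination with online regression to
\citet{FR20}; Lemma~\ref{lem:igw} follows the form in \citet{FR23}.
Proposition~\ref{prop:regression} is the standard analysis of exponential
weights for exp-concave losses \citep{KW99,CBL06}. Quadratic forms in a
projection matrix with its diagonal deleted are used in instrumental variable
regression \citep{AIK99,Chao12,MS22}. Doubling, and amplification by medians,
are classical. What we believe is new is to apply such a form to the learner's
own residuals, under its own action probabilities, and to charge the deleted
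diagonal directly to regret.

\paragraph{Notation and assumptions.}
As in \citet{FKL19}, $\Ot$ hides factors polylogarithmic in $K$, $d_M$, $M$ and
$T$, and $z\sim\mathsf{subG}(\tau^2)$ means $(\E|z|^k)^{1/k}\le\tau\sqrt k$ for
all real $k\ge1$. We consider two cases.
\begin{itemize}
\item \emph{Subgaussian case.} For every action $a$ and unit vector $\theta$,
$\langle\theta,\phi^{\ms}(x,a)\rangle\sim\mathsf{subG}(\tau^2)$. Conditionally
on any $x$, $\ell(a)-\fs(x,a)\sim\mathsf{subG}(\tau^2)$. The learner knows
$\tau$.
\item \emph{Bounded case.} Almost surely $|\ell(a)|\le1$ and
$\|\phi^{\ms}(x,a)\|_\infty\le1$ for every $a$.
\end{itemize}
The hypotheses of \citet{FKL19} include those of the subgaussian case. They also
require that the maps be nested and that
$\Sigma_m:=\frac1K\sum_a\E[\phi^m(x,a)\phi^m(x,a)^\top]\succeq\gamma^2I$ for all
$m$, with $\gamma>0$ known. We work in the bounded case unless stated otherwise;
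Appendix~\ref{app:subg} reduces the subgaussian case to it.

\section{Model selection by monitoring prediction error}
\label{sec:main}

A \emph{predictor} is a function $f(x,a)$ with values in $[-1,1]$. Given
$\eta>0$, its inverse gap weighting policy is
\[
p_f(a\mid x)=\frac1{\lambda(x)+\eta f(x,a)},
\]
where $\lambda(x)$ is the unique number that makes these $K$ values positive
with sum one. An \emph{$f$-sample} is a triple $(x,a,y)$ with $(x,\ell)\sim\cD$,
$a\sim p_f(\cdot\mid x)$ and $y=\ell(a)$. Define
\begin{align*}
\reg(f,x)&=\sum_ap_f(a\mid x)\fs(x,a)-\min_a\fs(x,a)\in[0,2],\\
\err(f,x)&=\sum_ap_f(a\mid x)\bigl(\fs(x,a)-f(x,a)\bigr)^2 .
\end{align*}
For a sequence of predictors $f_1,f_2,\dots$ we write
\[
R_t=\sum_{s\le t}\E_x\,\reg(f_s,x),\qquad \cE_t=\sum_{s\le t}\E_x\,\err(f_s,x).
\]

Algorithm~\ref{alg:main} runs in phases, each tuned to a guess $D$ for $\cE_t$.
A phase consists of blocks, and the predictor is constant within a block. Half
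of each block is used for training. The other half is distributed among $L$
holdout sets, on which a statistic $W_m$, defined in \eqref{eq:W} below, checks
the guess.

\begin{algorithm}[t]
\caption{Inverse gap weighting with a doubling test}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{input:} feature maps $\phi^1,\dots,\phi^M$, horizon $T$, failure
probability $\delta\in(0,1)$.
\STATE \textbf{definitions:}
\STATE \quad $L$ is the least odd integer with $L\ge8\log(6MT^2/\delta)$, and
$n=\lceil T/(2L)\rceil$.
\STATE \quad $\cG_m$ is the set of functions $\langle\beta,\phi^m\rangle$,
clipped to $[-1,1]$, with
$\beta\in[-1,1]^{d_m}\cap\frac1{Td_m}\mathbb{Z}^{d_m}$.
\STATE \quad $q_1$ is the average of the uniform distributions on
$\cG_1,\dots,\cG_M$.
\FOR{phases $D=1,2,4,\dots$, halting as soon as $T$ rounds have been played,}
\STATE Set $\eta=\sqrt{Kn/D}$. Restart from $q_1$, with empty holdout sets
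$H_1,\dots,H_L$.
\FOR{blocks $t=1,\dots,n$}
\STATE Let $f_t=\sum_gq_t(g)\,g$. Play $p_{f_t}$ for $2L$ rounds, obtaining $2L$
samples $(x,a,y)$.
\STATE Let $S_t(g)$ be the average of $(g(x,a)-y)^2$ over the first $L$ samples.
\STATE Set $q_{t+1}(g)\propto q_t(g)\exp(-S_t(g)/8)$.
\STATE For each $i\in[L]$, append sample number $L+i$ to $H_i$.
\STATE For each $m$, let $\widehat W_{m,t}$ be the median of
$W_m(H_1),\dots,W_m(H_L)$.
\IF{$\widehat W_{m,t}>20D+32\sqrt{d_m}$ for some $m$}
\STATE End the phase.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Key idea: A regret certificate from one quadratic form}

Inverse gap weighting converts prediction error into regret.

\begin{lemma}
\label{lem:igw}
For every predictor $f$ and context $x$,
$\reg(f,x)\le K/\eta+(\eta/4)\,\err(f,x)$.
\end{lemma}

The algorithm always has $\eta\le\sqrt{Kn}$. An unnoticed cumulative error of
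order $\sqrt{\ds}$ therefore adds only $O(\sqrt{Kn\ds})$ to $R_t$, which we can
afford. This is the accuracy that the statistic must reach.

Fix $\eta$ and predictors $f_1,\dots,f_t$. Let $H=(x_s,a_s,y_s)_{s\le t}$
consist of independent triples, the $s$th being an $f_s$-sample, and write
$p_s=p_{f_s}(\cdot\mid x_s)$. Form a vector $v$ and a matrix $X$ with $d_m+1$
columns, both with one row for each pair $(s,a)\in[t]\times[K]$:
\[
v_{s,a}=\frac{\mathbf 1\{a_s=a\}}{\sqrt{p_s(a)}}\bigl(y_s-f_s(x_s,a)\bigr),
\qquad
X_{s,a}=\sqrt{p_s(a)}\,\bigl(\phi^m(x_s,a)^\top,\ f_s(x_s,a)\bigr).
\]
Let $P$ be the orthogonal projection onto the column space of $X$, viewed as a
$t\times t$ array of $K\times K$ submatrices $P_{ss'}$. Let $Q$ be $P$ with
every $P_{ss}$ replaced by zero. The statistic is
\begin{equation}
\label{eq:W}
W_m(H)=v^\top Qv .
\end{equation}

Because $X$ has a row for every action, played or not, $P$ depends on $H$ only
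through the contexts. Given the contexts, the mean of $v$ has squared norm
$\sum_s\err(f_s,x_s)$, and for $m=\ms$ it lies in the range of $P$. Projecting
thus keeps all of the signal and only $\ds+1$ dimensions of noise. Deleting the
diagonal centers the noise, leaving fluctuations of order $\sqrt{\ds}$. The
deletion also hides the error of about $\ds$ contexts, but on those we simply
pay the largest possible regret.

\begin{theorem}
\label{thm:stat}
In the bounded case, for any fixed $m$, each of the following holds with
probability at least $3/4$:
\begin{align}
W_m(H)&\le4\cE_t+16\sqrt{\cE_t}+32\sqrt{d_m},\label{eq:upper}\\
R_t&\le\frac{Kt}\eta+\frac\eta4W_{\ms}(H)
+\eta\bigl(4\sqrt{\cE_t}+8\sqrt{\ds}\bigr)+16\sqrt{t\ds}.\label{eq:lower}
\end{align}
\end{theorem}

By \eqref{eq:upper}, a large statistic shows that the guess was too small. By
\eqref{eq:lower}, a small statistic certifies small regret.

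\subsection{Main result}

In the subgaussian case, set $b=e\tau\sqrt{\log(8KTd_M/\delta)}$, divide all
losses and features by $2b$, and run Algorithm~\ref{alg:main} with failure
probability $\delta/2$.

\begin{theorem}
\label{thm:main}
In the subgaussian case, this algorithm satisfies, with probability at least
$1-\delta$,
\[
\Reg\le\Ot\Bigl(\tau\cdot\min\bigl\{T,\sqrt{KT\ds}\bigr\}\cdot\log(2/\delta)\Bigr).
\]
\end{theorem}

\begin{corollary}[The guarantees of \citealp{FKL19}]
\label{cor:fkl}
If in addition $\Sigma_{\ms}\succeq\gamma^2I$ with $\gamma>0$, then with
probability at least $1-\delta$ both of the following hold:
\begin{align*}
\Reg&\le\Ot\Bigl(\frac{\tau^4}{\gamma^3}(T\ms)^{2/3}(K\ds)^{1/3}\log(2/\delta)\Bigr),\\
\Reg&\le\Ot\Bigl(\frac{\tau^3}{\gamma^2}K^{1/4}(T\ms)^{3/4}\log(2/\delta)
+\frac{\tau^5}{\gamma^4}\sqrt{KT\ms\ds}\,\log(2/\delta)\Bigr).
\end{align*}
\end{corollary}

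We note three consequences.
\begin{itemize}
\item The two bounds come from different tunings of \modcb. Here they hold in
the same run.
\item Theorem~\ref{thm:main} has no factor of $\ms$ and does not use nestedness.
It therefore also gives the two variants in \citet{FKL19}, for preprocessed and
for non-nested feature maps.
\item \citet{FKL19} asked whether the eigenvalue condition can be dropped, and
whether the rate $\Ot(\sqrt{T\ds})$ available when $\ms$ is known
\citep{Chu11} can be matched. Theorem~\ref{thm:main} answers the first question
positively, and the second up to the factor $\sqrt K$.
\end{itemize}

\subsection{Proof sketch}

Ignore constants and logarithms, so that $n\approx T$. Exponential weights gives
$\cE_t\lesssim\ds$ whatever the value of $\eta$. By \eqref{eq:upper}, the guess
then stops doubling by the time $D\approx\ds$. As long as a phase continues, the
statistic for $\ms$ is at most about $D+\sqrt{\ds}$. By \eqref{eq:lower}, the
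regret of the phase is at most about
\[
\frac{KT}\eta+\eta\bigl(D+\sqrt{\ds}\bigr)+\sqrt{T\ds}
\;\approx\;\sqrt{KTD}+\sqrt{KT\ds/D}+\sqrt{T\ds}
\;\lesssim\;\sqrt{KT\ds}.
\]
There are logarithmically many phases. The appendices contain the complete
proof.

\section{Discussion}

Model selection for linear contextual bandits reduces to tuning one scalar, and
a second moment calculation suffices to tune it. Three questions remain.
\begin{enumerate}
\item Does Theorem~\ref{thm:main} hold for adversarial contexts? Our holdout
sets rely on the contexts being i.i.d.
\item What is the best dependence on $K$? By \citet{ZN22} it cannot be
polylogarithmic.
\item Is there a practical version? Like the \textsf{Exp4-IX} subroutine of
\modcb, our regression step maintains exponentially many weights. The test itself
takes polynomial time.
\end{enumerate}

\appendix

\section{Preliminaries for the main result}

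\subsection{Inverse gap weighting}

\begin{proof}[Proof of Lemma~\ref{lem:igw}]
Drop $x$ from the notation. Let $p=p_f$, $a^\star=\pi^\star(x)$ and
$w(a)=p(a)-\mathbf 1\{a=a^\star\}$, so that $\reg(f,x)=\sum_aw(a)\fs(a)$. Since
$\eta f(a)=1/p(a)-\lambda$ and $\sum_aw(a)=0$,
\[
\sum_aw(a)f(a)=\frac1\eta\Bigl(K-\frac1{p(a^\star)}\Bigr).
\]
By the AM--GM inequality,
\[
\sum_aw(a)\bigl(\fs(a)-f(a)\bigr)
\le\frac\eta4\err(f,x)+\frac1\eta\sum_a\frac{w(a)^2}{p(a)}
=\frac\eta4\err(f,x)+\frac1\eta\Bigl(\frac1{p(a^\star)}-1\Bigr).
\]
Add the two displays.
\end{proof}

\subsection{Exponential weights}

Let $\Ds=16\ds\log(3T\ds)+16\log M+72$.

\begin{proposition}
\label{prop:regression}
In the bounded case, if a phase is run for all $n$ blocks, ignoring the test and
the horizon, then $\cE_n\le\Ds$ with probability at least $1-e^{-L}$.
\end{proposition}

\begin{proof}
For $y\in[-1,1]^L$, the map $z\mapsto\exp(-\|z-y\|_2^2/(8L))$ is concave on
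$[-1,1]^L$, since its Hessian is a positive multiple of
$(z-y)(z-y)^\top-4LI\preceq0$. Hence
$\sum_gq_t(g)e^{-S_t(g)/8}\le e^{-S_t(f_t)/8}$. The product of the left sides
over $t\le n$ telescopes to $\sum_gq_1(g)e^{-\sum_tS_t(g)/8}$. So for every $g$
in the support of $q_1$,
\[
\sum_tS_t(f_t)\le\sum_tS_t(g)+8\log(1/q_1(g)).
\]
Rounding $\bs$ to the grid gives a $g\in\cG_{\ms}$ with $|g-\fs|\le1/T$ almost
surely and $q_1(g)\ge M^{-1}(3T\ds)^{-\ds}$. Then $S_t(g)\le S_t(\fs)+4/T$, and
since $n\le T$,
\[
\Delta:=\sum_t\bigl(S_t(f_t)-S_t(\fs)\bigr)\le\Ds/2-32 .
\]

Now condition on the blocks before $t$, and let $\varepsilon=\E_x\,\err(f_t,x)$.
For one $f_t$-sample, let
\[
Y=(f_t-y)^2-(\fs-y)^2=(f_t-\fs)(f_t+\fs-2y),
\]
with the functions evaluated at $(x,a)$. Then $|Y|\le4$, $\E Y=\varepsilon$ and
$\E Y^2\le16\varepsilon$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$\E e^{-Y/32}\le e^{-\varepsilon/64}$. Applying this to the $nL$ training
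samples in turn gives $\E\exp(L\cE_n/64-L\Delta/32)\le1$. By Markov's
inequality, $\cE_n\le2\Delta+64\le\Ds$ with probability at least $1-e^{-L}$.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}

\subsection{The quadratic form}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $\E'$ denote expectation given $x_1,\dots,x_t$. Under this conditioning $P$
and $Q$ are fixed, and the subvectors $v_s\in\R^K$ are independent. The mean
$u=\E'v$ satisfies
\[
u_{s,a}=\sqrt{p_s(a)}\,\bigl(\fs(x_s,a)-f_s(x_s,a)\bigr),\qquad
\|u_s\|_2^2=\err(f_s,x_s),\qquad \E\|u\|_2^2=\cE_t .
\]
The matrix $\E'[v_sv_s^\top]$ is diagonal, with entries
$\E[(\ell(a)-f_s(x,a))^2\mid x=x_s]\le4$. Therefore $\zeta=v-u$ satisfies
$\E'[\zeta\zeta^\top]\preceq4I$. Both $P$ and its block diagonal part have
spectrum in $[0,1]$, so their difference has $\|Q\|_{\mathrm{op}}\le1$. Also
$\|P\|_F^2=\operatorname{tr}P\le d_m+1\le2d_m$.

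\emph{Fluctuations.} Write $W_m-u^\top Qu=2u^\top Q\zeta+\zeta^\top Q\zeta$. For
the linear term, $\E'(u^\top Q\zeta)^2\le4\|Qu\|_2^2\le4\|u\|_2^2$. The
quadratic term is $2\sum_{s<s'}\zeta_s^\top P_{ss'}\zeta_{s'}$. Its summands are
orthogonal, because the $\zeta_s$ are independent and centered. Thus
\[
\E'(\zeta^\top Q\zeta)^2
=4\sum_{s<s'}\E'(\zeta_s^\top P_{ss'}\zeta_{s'})^2
\le64\sum_{s<s'}\|P_{ss'}\|_F^2\le32\|P\|_F^2\le64d_m .
\]
Averaging over the contexts and applying Jensen's inequality,
\begin{equation}
\label{eq:fluct}
\E\,|W_m-u^\top Qu|\le4\sqrt{\cE_t}+8\sqrt{d_m}.
\end{equation}

\emph{Proof of \eqref{eq:upper}.} We have $W_m\le\|u\|_2^2+|W_m-u^\top Qu|$.
Apply Markov's inequality to the right side, using \eqref{eq:fluct}.

\emph{Proof of \eqref{eq:lower}.} Take $m=\ms$. Then $u$ is the image under $X$
of the vector $(\bs,-1)$, so $Pu=u$. With
$h_s=\|P_{ss}\|_{\mathrm{op}}\in[0,1]$,
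\[
u^\top Qu=\|u\|_2^2-\sum_su_s^\top P_{ss}u_s\ge\sum_s(1-h_s)\,\err(f_s,x_s),
\qquad
\sum_sh_s\le\min\{t,\operatorname{tr}P\}\le\sqrt{2t\ds}.
\]
We have two upper bounds on $\reg(f_s,x_s)$, namely Lemma~\ref{lem:igw} and the
constant $2$. Averaging them with weights $1-h_s$ and $h_s$, and summing over
$s$,
\[
\widetilde R:=\sum_s\reg(f_s,x_s)\le\frac{Kt}\eta+\frac\eta4u^\top Qu+3\sqrt{t\ds}.
\]
It follows that
\[
R_t-\frac{Kt}\eta-\frac\eta4W_{\ms}
\le|R_t-\widetilde R|+\frac\eta4|W_{\ms}-u^\top Qu|+3\sqrt{t\ds}.
\]
The sum $\widetilde R$ has mean $R_t$ and $t$ independent terms in $[0,2]$, so
$\E|R_t-\widetilde R|\le\sqrt t$. By \eqref{eq:fluct}, the right side of the
last display has mean at most $\eta(\sqrt{\cE_t}+2\sqrt{\ds})+4\sqrt{t\ds}$. It
is nonnegative, so Markov's inequality gives \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Bounded losses}

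We show that in the bounded case, with probability at least $1-\delta$,
Algorithm~\ref{alg:main} has
\begin{equation}
\label{eq:bounded}
\Reg\le92\,(2+\log_2\Ds)\sqrt{KTL\Ds}+\sqrt{8TL}.
\end{equation}
If $T<2L$, this follows from $\Reg\le2T$. So assume $T\ge2L$, which gives
$n\le T/L$.

\paragraph{The good event.}
There are at most $T$ phases. Give each its own independent supply of rounds,
and imagine running it for all $n$ blocks, ignoring the test and the horizon.
The actual algorithm executes an initial segment of each such run.

In a full run the predictors depend only on the training samples. Conditionally
on all of these, $R_t$ and $\cE_t$ are constants, the holdout sets are
independent, and the first $t$ entries of each satisfy the hypothesis of
Theorem~\ref{thm:stat}. Each of \eqref{eq:upper} and \eqref{eq:lower} is a
one-sided bound on the statistic, so it holds for the median whenever it holds
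for a majority of the holdout sets. By Hoeffding's inequality, this fails with
probability at most $e^{-L/8}$.

Counting Proposition~\ref{prop:regression}, each phase has $n(M+1)+1\le3MT$
events to control. So with probability at least
$1-3MT^2e^{-L/8}\ge1-\delta/2$, every phase has $\cE_n\le\Ds$, and its medians
$\widehat W_{m,t}$ satisfy \eqref{eq:upper} and \eqref{eq:lower} for all $m$ and
$t$. The next two paragraphs assume this event.

\paragraph{Number of phases.}
If $D\ge\Ds$, then $\cE_t\le D$, and \eqref{eq:upper} gives
$\widehat W_{m,t}\le20D+32\sqrt{d_m}$ for all $m$ and $t$. The test never ends
such a phase. Hence every phase that is reached has $1\le D<2\Ds$, and there are
at most $2+\log_2\Ds$ of them.

\paragraph{Regret within a phase.}
Suppose the last block that a phase begins is block $t+1$. If $t\ge1$, the test
did not end the phase after block $t$, so
$\widehat W_{\ms,t}\le20D+32\sqrt{\ds}$. Since $\cE_t$ and $\ds$ are both at
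most $\Ds$, \eqref{eq:lower} gives
\begin{align*}
R_t&\le\frac{Kn}\eta+\eta\bigl(5D+20\sqrt{\Ds}\bigr)+16\sqrt{n\Ds}\\
&=6\sqrt{KnD}+20\sqrt{Kn\Ds/D}+16\sqrt{n\Ds}\;\le\;45\sqrt{Kn\Ds}.
\end{align*}
This bound is trivial for $t=0$. In a round of block $s$, the regret has
conditional mean $\E_x\,\reg(f_s,x)$ given the past. The sum of these
conditional means over the phase is therefore at most
\[
2L(R_t+2)\le92L\sqrt{Kn\Ds}\le92\sqrt{KTL\Ds}.
\]

\paragraph{Final bound.}
The regret of each round lies in $[-2,2]$. By the Azuma--Hoeffding inequality,
$\Reg$ exceeds the sum of all the conditional means by more than $\sqrt{8TL}$
with probability at most $e^{-L}\le\delta/2$. Summing over the phases and taking
a union bound with the good event proves \eqref{eq:bounded}.

\subsubsection{Subgaussian losses}
\label{app:subg}

Let $k=\log(8KTd_M/\delta)\ge1$, so that $b=e\tau\sqrt k$. By Markov's
inequality for $|z|^k$, any $z\sim\mathsf{subG}(\tau^2)$ has
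$\Pr(|z|>b)\le e^{-k}$. For the analysis only, we modify each pair $(x,\ell)$ in
two steps that preserve $\fs$.

First, for each action $a$ let $\xi=\ell(a)-\fs(x,a)$. Let $A$ be the event that
$|\xi|>b$ or that an independent coin of bias $e^{-k}$ lands heads. Then
$e^{-k}\le\Pr(A\mid x)\le2e^{-k}$. On $A$, replace $\xi$ by $\E[\xi\mid x,A]$.
The noise remains centered given $x$. It is now bounded by $b$, because
\[
\bigl|\E[\xi\mid x,A]\bigr|^k\le\frac{\E[|\xi|^k\mid x]}{\Pr(A\mid x)}
\le(\tau\sqrt k)^ke^k=b^k .
\]
Second, consider the values $\fs(x,a)$ and the coordinates of $\phi^{\ms}(x,a)$,
over all $a$. These are $K(\ds+1)$ variables, each $\mathsf{subG}(\tau^2)$. If
any of them exceeds $b$ in absolute value, redraw the modified pair until none
does. This step conditions only on $x$, so it too preserves $\fs$.

The resulting pairs are i.i.d., and after division of losses and features by
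$2b$ they belong to the bounded case, with the same $\bs$. A given pair is
altered with probability at most $K(\ds+3)e^{-k}\le\delta/(2T)$. So with
probability at least $1-\delta/2$ no pair is altered, and the algorithm, run
with the same internal randomness, has the same regret on both sequences. Apply
\eqref{eq:bounded} with $\delta/2$ to the modified sequence, together with the
trivial bound $2T$. With probability at least $1-\delta$,
\[
\Reg\le2b\cdot\min\Bigl\{2T,\ O\bigl(\sqrt{KTL\Ds}\,\log\Ds\bigr)\Bigr\}.
\]
Since $b=\Ot(\tau\sqrt{\log(2/\delta)})$, $L=\Ot(\log(2/\delta))$ and
$\Ds=\Ot(\ds)$, this proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:fkl}}

For any unit vector $\theta$ we have
$\gamma^2\le\theta^\top\Sigma_{\ms}\theta\le2\tau^2$. Hence
$\tau\le3\tau^4/\gamma^3$ and $\tau\le4\tau^5/\gamma^4$. As $\ms\ge1$, the
second bound is immediate from Theorem~\ref{thm:main}. The first follows in the
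same way from
\[
\min\bigl\{T,\sqrt{KT\ds}\bigr\}\le T^{1/3}\bigl(\sqrt{KT\ds}\bigr)^{2/3}
=T^{2/3}(K\ds)^{1/3}. \tag*{\qedsymbol}
\]

\end{document}
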